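\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Optimal-order error estimation for non-convex cosparse optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The standard error estimates for $\ell_p$ $(0<p<1)$ cosparse optimization measure the tail of the analysis coefficients in $\ell_p$. Liu and Zhang stated an estimate that uses the $\ell_1$ tail instead. We show that it is false as stated, and we determine the best estimate of this kind. Consider an $n\times d$ tight frame and $m$ measurements satisfying the $\Omega$-RIP of order $2s$. Let $\tau$ be the $\ell_1$ tail, $v$ the noise, $\sigma$ the noise bound and $\varepsilon^2=\sigma^2-\|v\|_2^2$. The worst-case error has the exact order
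\[
\sigma+\Big(1+\frac{n-d+\min\{m,\tau^2/\varepsilon^2\}}{s}\Big)^{1/p-1}\frac{\tau}{\sqrt s}.
\]
We also replace the $\ell_p$ tail by a smaller quantity, under every condition that gives the standard estimate. For orthonormal bases this quantity is optimal for each individual signal, up to constant factors in the error and in $s$. Finally, a capped $\ell_p$ objective attains the $\ell_1$-tail estimate with no dimensional factor for every tight frame. With a smaller cap, all of its local minimizers do so.
\end{abstract}

\noindent\textbf{AMS classification:} 90C26, 94A12.

\section{Introduction}

\subsection{Sparse synthesis model}

Compressed sensing \cite{CT,Don} recovers a nearly sparse vector $x\in\RR^d$ from data
\[
y=Ax+v,\qquad A\in\RR^{m\times d},\qquad \|v\|_2\le\sigma,
\]
where $m$ may be much smaller than $d$. A common method minimizes $\|\cdot\|_p$, $0<p\le1$, over all vectors consistent with the data. Exponents $p<1$ allow weaker restricted isometry conditions than $p=1$; see \cite{FL,SY,SX}, and \cite{ZL} for the optimal condition of order $2s$. This paper studies the accuracy of the non-convex method on signals that are only approximately sparse.

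\subsection{Cosparse analysis model}

In the model of Nam et al.\ \cite{Nam}, the nearly sparse vector is $\Omega x$, where $\Omega\in\RR^{n\times d}$. Throughout, $\Omega$ is a tight frame with $\Omega^T\Omega=I$. For an index set $S$, the vector $u_S$ equals $u$ on $S$ and zero elsewhere, and $\Omega_Sx=(\Omega x)_S$. Let $S_0$ index $s\geq1$ largest entries of $\Omega x$ in modulus, and put
\[
w=\Omega_{S_0^c}x,\qquad \tau=\|w\|_1,\qquad R=n-d,\qquad \varepsilon=\sqrt{\sigma^2-\|v\|_2^2}.
\]
We call $w$ the tail. When $\varepsilon=0$ we read $\tau^2/\varepsilon^2$ as $\infty$.

\begin{definition}[$\Omega$-RIP \cite{CENR}]
The constant $\delta_N$ is the least $\delta\ge0$ such that
\[
(1-\delta)\|\Omega^Tu\|_2^2\le\|A\Omega^Tu\|_2^2\le(1+\delta)\|\Omega^Tu\|_2^2
\]
for all $u\in\RR^n$ with $\|u\|_0\le N$.
\end{definition}

\begin{remark}\label{gauss}
We use the following known fact \cite{BDDW,CENR}. Let $0<\delta<1$, and suppose that every row of $\Omega$ is a multiple of one of $n'\ge N$ fixed vectors. If $m\ge C\delta^{-2}N\log(en'/N)$, with $C$ an absolute constant, then a matrix with independent $\mathcal N(0,1/m)$ entries has $\delta_N\le\delta$ with probability greater than $1/2$.
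\end{remark}

For the minimizer $\hat x$ of $\|\Omega\,\cdot\|_1$ under the data constraint, Cand\`es et al.\ \cite{CENR} derived from the $\Omega$-RIP the estimate
\begin{equation}\label{l1est}
\|x-\hat x\|_2\le c_0\sigma+c_1\frac{\tau}{\sqrt s}.
\end{equation}
Li and Lin \cite{LL} improved the condition and the constants.

\subsection{Non-convex methods for cosparse optimization}

From now on $0<p<1$. The non-convex model is
\begin{equation}\label{P}
\min_{\xi\in\RR^d}\ \|\Omega\xi\|_p^p\quad\text{s.t.}\quad\|A\xi-y\|_2\le\sigma .
\end{equation}
The standard estimate for its minimizers is
\begin{equation}\label{lpest}
\|x-\hat x\|_2\le c_0\sigma+c_1s^{1/2-1/p}\|w\|_p .
\end{equation}
See \cite{FL,SY} for $\Omega=I$, \cite{LL} for tight frames, and \cite{ZQ} for further work on the isometry condition. Many tiny coefficients can make the last term of \eqref{lpest} larger than that of \eqref{l1est} by a factor of order $(n/s)^{1/p-1}$. For $\Omega=I$, other tails can be used under additional assumptions. Saab and Y\i lmaz \cite{SY} obtain the $\ell_2$ tail in probability for Gaussian and spherical random matrices. Song and Xia \cite{SX} obtain it after enlarging $\sigma$ by $\|A\|\,\|w\|_2$.

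Liu and Zhang \cite[Theorem 3.8]{LZ} state that the minimizers of \eqref{P} satisfy \eqref{l1est} under an $\Omega$-RIP condition of order $s+M$ alone, where $M>s$. However, the proof of their Lemma 3.3 applies the cone inequality with exponent $1$ to a minimizer for the exponent $p<1$. Section \ref{num} gives a counterexample to the theorem. We obtain the following results in its place.

First, Theorem \ref{main} replaces $\|w\|_p$ by a quantity that is at most $\min\{\|w\|_p,K^{1/p-1}\tau\}$, where $K=\max\{M,n-d+m\}$. Its hypothesis is weaker than that of \cite{LZ}. Theorem \ref{transfer} shows that the same replacement is possible whenever \eqref{lpest} holds. For an orthonormal basis, the loss relative to \eqref{l1est} drops from $(n/s)^{1/p-1}$ to $(m/s)^{1/p-1}$. It is therefore polylogarithmic for every RIP matrix with a nearly optimal number of rows.

Second, Section \ref{lower} proves that these estimates are optimal. Theorem \ref{order} gives the exact order of the worst-case error jointly in $m$, $n-d$, $M$, $\sigma$, $\varepsilon$ and $\tau$. For some frames of redundancy two, \eqref{l1est} fails for \emph{every} measurement matrix unless $m$ grows as a power of $d$.

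Finally, Theorem \ref{capped} shows that capping the objective restores \eqref{l1est} for all tight frames. It covers local as well as global minimizers.

\subsection{Organization of the paper}

Section 2 introduces the capped functional and a rounding procedure. Section 3 proves the error estimates through three lemmas, and Section 4 proves the lower bounds. Section 5 contains the counterexample and numerical values of the constants. Section 6 concludes.

\section{Preliminaries}

For an integer $k\ge1$ and $u\in\RR^n$, define the \emph{capped $\ell_p$ functional}
\[
\Phi_k(u)=\max\Big\{\sum_i t_i^{1-p}|u_i|^p:\ t\in[0,1]^n,\ \sum_it_i\le k\Big\}.
\]
Thus $\Phi_1(u)=\|u\|_1^p$ and $\Phi_n(u)=\|u\|_p^p$. This is an analogue for $p<1$ of the $k$-support norm \cite{AFS}.

The \emph{level} $\theta_k(u)$ is $0$ if $\|u\|_0\le k$. Otherwise it is the unique $\theta>0$ with $\sum_i\min\{|u_i|/\theta,1\}=k$. Put $B_k(u)=\{i:|u_i|>\theta_k(u)\}$. In both cases, $\theta=\theta_k(u)$ and $B=B_k(u)$ satisfy
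\begin{equation}\label{level}
|B|\le k,\qquad \|u_{B^c}\|_1=(k-|B|)\theta,\qquad k\theta\le\|u\|_1 .
\end{equation}
We freely use the triangle inequality for $\|\cdot\|_p^p$ and H\"older's inequality $\|u\|_p^p\le\|u\|_0^{1-p/r}\|u\|_r^p$ for $r\ge p$.

\begin{lemma}\label{phi}
\begin{enumerate}
\item[(a)] $\Phi_k$ is subadditive, and it is concave on each closed orthant. For $k\le l$ we have $(k/l)^{1-p}\Phi_l\le\Phi_k\le\Phi_l\le\|\cdot\|_p^p$. If $\|u\|_0\le k$, then $\Phi_k(u)=\|u\|_p^p$.
\item[(b)] $\Phi_k(u)\le k^{1-p/r}\|u\|_r^p$ for $p\le r\le1$.
\item[(c)] If $|S|=s<k$, then $\|u_S\|_p^p+\Phi_{k-s}(u_{S^c})\le\Phi_k(u)\le\|u_S\|_p^p+\Phi_k(u_{S^c})$.
\item[(d)] Let $\theta=\theta_k(u)$ and $B=B_k(u)$. Then $\Phi_k(u)=\|u_B\|_p^p+(k-|B|)\theta^p\ge k\theta^p$. If $\theta>0$ and $\mu_i=\max\{|u_i|,\theta\}$, then every $u'\in\RR^n$ satisfies
\begin{equation}\label{major}
\Phi_k(u')\le\Phi_k(u)+p\sum_i\mu_i^{p-1}(|u_i'|-|u_i|).
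\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Subadditivity is inherited from $|\cdot|^p$. The function $(t,z)\mapsto t^{1-p}z^p$ is jointly concave for $t,z\ge0$, and maximizing over a convex set of $t$ preserves concavity. If $t$ is admissible for $l$, then $(k/l)t$ is admissible for $k$. The other claims are immediate.

(b) For $r>p$, H\"older's inequality bounds the sum in the definition by $(\sum_it_i^{\zeta})^{1-p/r}\|u\|_r^p$, where $\zeta=(1-p)r/(r-p)\ge1$. Moreover $\sum_it_i^\zeta\le k$. The case $r=p$ is contained in (a).

(c) For the lower bound take $t_i=1$ on $S$. For the upper bound use $t_i\le1$ on $S$.

(d) The case $\theta=0$ follows from (a), so let $\theta>0$. By \eqref{level},
\[
P:=\sum_i|u_i|\mu_i^{p-1}=\|u_B\|_p^p+(k-|B|)\theta^p.
\]
The admissible choice $t_i=|u_i|/\mu_i$ gives $\Phi_k(u)\ge P$. Every admissible $t$ satisfies $\sum_it_i\mu_i^p\le k\theta^p+\sum_{i\in B}(\mu_i^p-\theta^p)=P$. The weighted arithmetic--geometric mean inequality gives
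\[
t_i^{1-p}|u_i'|^p\le(1-p)t_i\mu_i^p+p\mu_i^{p-1}|u_i'|.
\]
Hence $\Phi_k(u')\le(1-p)P+p\sum_i\mu_i^{p-1}|u_i'|$. Taking $u'=u$ shows that $\Phi_k(u)=P$, and \eqref{major} follows.
\end{proof}

The next lemma sparsifies a vector by moving only in prescribed directions. It is a randomized iterated rounding in the manner of \cite{BF,Ban}. The case $r=1$, $\mathcal G=\RR^n$ is the polytope representation of Cai and Zhang \cite{CZ}.

\begin{lemma}\label{round}
Let $u\in\RR^n$, let $k,r\ge1$ be integers, and put $\theta=\theta_k(u)$ and $B=B_k(u)$. Let $\mathcal G\subset\RR^n$. Assume that every $J\subset\supp u$ with $|J|>r$ contains the support of a nonzero $g\in\mathcal G$ with $\sum_i\sgn(u_i)g_i=0$. Then there is a random vector $U$, taking finitely many values, such that:
\begin{enumerate}
\item[(a)] $\EE U=u$, $U-u\in\operatorname{span}\mathcal G$, and $\EE(U-u)(U-u)^T$ is a nonnegative combination of matrices $gg^T$ with $g\in\mathcal G$;
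\item[(b)] $\supp U\subset\supp u$, $\|U\|_0\le k+r-1$, $\|U\|_1=\|u\|_1$, $U_B=u_B$, $\|U_{B^c}\|_\infty\le\theta$ and $\|U_{B^c}\|_2^2\le k\theta^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $\theta=0$, take $U=u$. Otherwise start from $z=u$, and let $J=\{i:0<|z_i|<\theta\}$. While $|J|>r$, choose $g$ as in the hypothesis. Let $\alpha_\pm>0$ be the largest numbers such that
\[
0\le\sgn(u_i)(z_i\pm\alpha_\pm g_i)\le\theta\qquad(i\in J).
\]
Replace $z$ by $z\pm\alpha_\pm g$ with probability $\alpha_\mp/(\alpha_++\alpha_-)$. Each step makes $J$ smaller, so the process stops after at most $n$ steps. Let $U$ be the final vector. The process is a martingale, so its increments are uncorrelated. This proves (a).

Each step changes only coordinates in $J\subset B^c$. It preserves $\|z\|_1$ and the identity $\sum_i\min\{|z_i|,\theta\}=k\theta$. If the final $J$ is empty, then $\|U\|_0=k$. Otherwise at most $k-1$ entries of $U$ have modulus at least $\theta$, and so $\|U\|_0\le k-1+r$. Finally, $\|U_{B^c}\|_2^2\le\theta\|U_{B^c}\|_1\le k\theta^2$.
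\end{proof}

\section{Related lemmas and error estimation}

Fix an integer $M\ge1$ and a number $\delta$ with $\delta_{s+M}\le\delta<1$. We use the symbols
\[
\beta=\Big(\frac sM\Big)^{1/p-1/2},\qquad \lambda=\frac{\delta}{\sqrt{1-\delta^2}},\qquad \rho=\lambda\beta .
\]
Our isometry condition is $\rho<1$, that is,
\begin{equation}\label{cond}
\delta<\frac1{\sqrt{1+(s/M)^{2/p-1}}}.
\end{equation}
For $\Omega=I$ this is the condition of Song and Xia \cite{SX}. The hypothesis of \cite[Theorem 3.8]{LZ} implies $\delta_{s+M}<1-\beta^2$, and hence implies \eqref{cond} with $\delta=\delta_{s+M}$. Under \eqref{cond}, put
\[
\Gamma=\frac{2^{1/p-1}}{(1-\rho^p)^{1/p}\sqrt{1-\delta^2}},\qquad
C_0=\frac{2(1+\beta\Gamma)}{\sqrt{1-\delta}},\qquad C_1=2^{1/p}\Gamma .
\]

The first lemma shows that the $\Omega$-RIP argument needs only the level of the tail of the error. It combines the decomposition of \cite{CZ} with the inner product estimate from the proof of \cite[Theorem 6.13]{FR}.

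\begin{lemma}\label{rip}
Let $h\in\RR^d$, let $L\ge1$ be an integer, and let $|S|+L\le s+M$. Put $Y=\sqrt L\,\theta_L(\Omega_{S^c}h)$ and $\nu=\|Ah\|_2/\sqrt{1-\delta}$. Then
\[
\|\Omega_Sh\|_2\le\nu+\lambda Y,\qquad \|h\|_2\le\nu+\frac{Y}{\sqrt{1-\delta^2}} .
\]
\end{lemma}

\begin{proof}
Apply Lemma \ref{round} to $u=\Omega_{S^c}h$ with $k=L$, $r=1$ and $\mathcal G=\RR^n$. Put $T=S\cup B$, $V=U_{B^c}$ and $X=\|\Omega_Th\|_2$. Then
\[
\EE V=\Omega_{T^c}h,\qquad\|V\|_2\le Y,\qquad|T\cup\supp V|\le s+M.
\]
We claim that $X\le\nu+\lambda Y$, and we may assume $X>0$. Let $f=\Omega^T(\Omega_Th)$ and $f'=\Omega^TV$. Then
\[
\langle f,h\rangle=X^2,\qquad 0<\|f\|_2\le X,\qquad\|f'\|_2\le Y,\qquad\EE(f+f')=h.
\]
Write $\|Af\|_2^2=(1+q)\|f\|_2^2$. The number $q$ is not random, and $|q|\le\delta$.

For each value of $V$, let $P$ be the orthogonal projection onto the span of the rows of $\Omega$ indexed by $T\cup\supp V$. This span contains $f$ and $f'$, and $Q=P(A^TA-I)P$ has norm at most $\delta$. Thus $Qf=qf+e$, where $e\perp f$ and $\|e\|_2^2\le(\delta^2-q^2)\|f\|_2^2$. It follows that
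\[
\langle Af,A(f+f')\rangle=(1+q)\langle f,f+f'\rangle+\langle e,f'\rangle
\ge(1+q)\langle f,f+f'\rangle-\sqrt{\delta^2-q^2}\,XY .
\]
Taking expectations and using $\langle Af,Ah\rangle\le\sqrt{1+q}\,X\|Ah\|_2$, we get
\[
X\le\frac{\|Ah\|_2}{\sqrt{1+q}}+\frac{\sqrt{\delta^2-q^2}}{1+q}\,Y\le\nu+\lambda Y .
\]
The last step uses $\delta^2(1+q)^2-(\delta^2-q^2)(1-\delta^2)=(q+\delta^2)^2\ge0$. This proves the claim, and with it the first inequality.

Finally, $\|h\|_2^2=X^2+\|\EE V\|_2^2\le(\nu+\lambda Y)^2+Y^2$. Hence $\|h\|_2\le\nu+\sqrt{1+\lambda^2}\,Y$, which is the second inequality.
\end{proof}

\begin{lemma}\label{cone}
Assume \eqref{cond}. Let $\hat x$ be feasible for \eqref{P}, and let $D\ge\Phi_M(w)$. If $\Phi_{s+M}(\Omega\hat x)\le\|\Omega_{S_0}x\|_p^p+D$, then
\[
\|x-\hat x\|_2\le C_0\sigma+C_1M^{1/2-1/p}D^{1/p}.
\]
\end{lemma}

\begin{proof}
Let $h=\hat x-x$, so that $\|Ah\|_2\le2\sigma$. By Lemma \ref{phi}(c),
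\[
\Phi_M(\Omega_{S_0^c}\hat x)\le\|\Omega_{S_0}x\|_p^p-\|\Omega_{S_0}\hat x\|_p^p+D\le\|\Omega_{S_0}h\|_p^p+D.
\]
Subadditivity and H\"older's inequality give $\Phi_M(\Omega_{S_0^c}h)\le s^{1-p/2}\|\Omega_{S_0}h\|_2^p+2D$. Apply Lemma \ref{rip} with $S=S_0$ and $L=M$. By Lemma \ref{phi}(d),
\[
Y^p\le M^{p/2-1}\Phi_M(\Omega_{S_0^c}h)\le\beta^p\nu^p+\rho^pY^p+2M^{p/2-1}D .
\]
Since $(a+b)^{1/p}\le2^{1/p-1}(a^{1/p}+b^{1/p})$ for $a,b\ge0$, it follows that
\[
\frac{Y}{\sqrt{1-\delta^2}}\le\Gamma\big(\beta\nu+2^{1/p}M^{1/2-1/p}D^{1/p}\big).
\]
The second inequality of Lemma \ref{rip} finishes the proof.
\end{proof}

The usual argument compares the objective at $\hat x$ with its value at $x$. We compare it with a feasible point whose tail is sparser. For $\Omega=I$, the two constructions below correspond to Carath\'eodory's theorem and Maurey's empirical method \cite{Pis}. Arguments of this type are used in \cite{Peck,GK} to compare a $p$-convex body with its convex hull, and \cite{SY} applies \cite{GK} to random matrices. For a redundant frame, the sparsified coefficients must also stay in the range of $\Omega$.

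\begin{lemma}\label{comp}
Let $\hat x$ be a minimizer of \eqref{P}. Then
\begin{equation}\label{comp1}
\|\Omega\hat x\|_p^p\le\|\Omega_{S_0}x\|_p^p+\Phi_{R+m}(w).
\end{equation}
If $\varepsilon>0$, then also
\begin{equation}\label{comp2}
\|\Omega\hat x\|_p^p\le\|\Omega_{S_0}x\|_p^p+\big(2R+\lceil4\tau^2/\varepsilon^2\rceil\big)^{1-p}\tau^p .
\end{equation}
\end{lemma}

\begin{proof}
We may assume $w\ne0$. If $\supp u\subset\supp w$ and $u-w\in\operatorname{range}\Omega$, then $x(u)=x+\Omega^T(u-w)$ satisfies
\begin{equation}\label{xu}
\Omega x(u)=\Omega_{S_0}x+u,\qquad\|\Omega x(u)\|_p^p=\|\Omega_{S_0}x\|_p^p+\|u\|_p^p .
\end{equation}

The subspace $Z=\Omega(\ker A)$ has codimension at most $R+m$ in $\RR^n$. Consider the polyhedron
\[
\mathcal P=\{u\in w+Z:\ \supp u\subset\supp w,\ u_iw_i\ge0\text{ for all }i\}.
\]
It contains $w$ and contains no line. On $\mathcal P$ the function $\Phi_{R+m}$ is concave and nonnegative, so it attains its minimum at a vertex $u$. We have $\|u\|_0\le R+m$. Indeed, otherwise a nonzero vector of $Z$ would be supported in $\supp u$, and $u$ would not be a vertex. Hence
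\[
\|u\|_p^p=\Phi_{R+m}(u)\le\Phi_{R+m}(w).
\]
Since $Ax(u)=Ax$, the point $x(u)$ is feasible, and \eqref{comp1} follows.

For \eqref{comp2}, let
\[
\mathcal G=\{g\in\operatorname{range}\Omega:\ \|A\Omega^Tg\|_2^2\le4\|g\|_2^2\},\qquad r=2R+1,\qquad k=\lceil4\tau^2/\varepsilon^2\rceil.
\]
Suppose $|J|>r$. The vectors $g\in\operatorname{range}\Omega$ that are supported in $J$ and satisfy $\sum_i\sgn(w_i)g_i=0$ form a space of dimension at least $|J|-R-1\ge|J|/2$. The sum of $\|A\Omega^Tg\|_2^2$ over an orthonormal basis of this space is at most
\[
\sum_{i\in J}\|A\Omega^Te_i\|_2^2\le(1+\delta)|J|\le2|J|.
\]
So one of the basis vectors lies in $\mathcal G$, and Lemma \ref{round} applies to $w$. Together with \eqref{level}, it gives
\[
\EE\|A\Omega^T(U-w)\|_2^2\le4\,\EE\|U-w\|_2^2\le4\,\EE\|U_{B^c}\|_2^2\le4k\theta^2\le\frac{4\tau^2}k\le\varepsilon^2 .
\]
Since $\EE U=w$, we obtain $\EE\|Ax(U)-y\|_2^2\le\|v\|_2^2+\varepsilon^2=\sigma^2$. Thus $x(U)$ is feasible for some value of $U$. This value has $\|U\|_0\le k+2R$ and $\|U\|_1=\tau$, so H\"older's inequality gives \eqref{comp2}.
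\end{proof}

\begin{theorem}\label{main}
Assume \eqref{cond}, and put
\[
K=\max\{M,R+m\},\qquad K_\varepsilon=\max\big\{M,\ \min\{R+m,\ 2R+\lceil4\tau^2/\varepsilon^2\rceil\}\big\}.
\]
For every $x\in\RR^d$, every minimizer $\hat x$ of \eqref{P} satisfies
\begin{align}
\|x-\hat x\|_2&\le C_0\sigma+C_1\frac{\Phi_K(w)^{1/p}}{M^{1/p-1/2}}
\le C_0\sigma+C_1\min_{p\le r\le1}\Big(\frac KM\Big)^{1/p-1/r}\frac{\|w\|_r}{M^{1/r-1/2}},\label{main1}\\
\|x-\hat x\|_2&\le C_0\sigma+C_1\Big(\frac{K_\varepsilon}M\Big)^{1/p-1}\frac{\tau}{\sqrt M}.\label{main2}
\end{align}
\end{theorem}

\begin{proof}
We have $\Phi_{s+M}(\Omega\hat x)\le\|\Omega\hat x\|_p^p$. By Lemmas \ref{phi} and \ref{comp}, Lemma \ref{cone} applies with $D=\Phi_K(w)$, and also with $D=K_\varepsilon^{1-p}\tau^p$. The second inequality in \eqref{main1} is Lemma \ref{phi}(b).
\end{proof}

The choice $r=p$ in \eqref{main1} gives an estimate of the form \eqref{lpest}. Conversely, every estimate of the form \eqref{lpest} can be upgraded. So the improvement does not depend on the particular condition \eqref{cond}.

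\begin{theorem}\label{transfer}
Let $A$, $\Omega$ and $\sigma$ be such that \eqref{lpest} holds for all $x$, all $\|v\|_2\le\sigma$ and all minimizers of \eqref{P}. No isometry condition is assumed. Then, with $k=\max\{s,R+m\}$, all minimizers also satisfy
\[
\|x-\hat x\|_2\le c_0\sigma+(2^{1/p}c_1+2)\,s^{1/2-1/p}\,\Phi_k(w)^{1/p}.
\]
\end{theorem}

\begin{proof}
By a dimension count, Lemma \ref{round} applies to $w$ with $\mathcal G=\Omega(\ker A)$ and $r=R+m+1$. Fix any value $U$. Then $\|U\|_0\le2k$, and Lemma \ref{phi}(d) gives
\[
\|U\|_p^p\le\|w_B\|_p^p+(2k-|B|)\theta^p\le2\Phi_k(w),\qquad
\|U-w\|_2\le2\sqrt k\,\theta\le2s^{1/2-1/p}\Phi_k(w)^{1/p}.
\]
The signal $x(U)$ in \eqref{xu} satisfies $y=Ax(U)+v$, and its tail has $\ell_p$ quasi-norm at most $\|U\|_p$. Apply \eqref{lpest} to $x(U)$, and add $\|x-x(U)\|_2=\|U-w\|_2$.
\end{proof}

The factor $(K_\varepsilon/M)^{1/p-1}$ disappears when $\Phi_k$ is used as the objective:
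\begin{equation}\label{Pk}
\min_{\xi\in\RR^d}\ \Phi_k(\Omega\xi)\quad\text{s.t.}\quad\|A\xi-y\|_2\le\sigma .
\end{equation}
This objective equals $\|\Omega\xi\|_p^p$ whenever $\|\Omega\xi\|_0\le k$. It is homogeneous, and it requires no knowledge of $\tau$.

\begin{theorem}\label{capped}
\begin{enumerate}
\item[(a)] Assume \eqref{cond} and let $k=s+M$. Every global minimizer of \eqref{Pk} satisfies
\[
\|x-\hat x\|_2\le C_0\sigma+C_1\Big(1+\frac sM\Big)^{1/p-1}\frac{\tau}{\sqrt M}.
\]
\item[(b)] Let $1\le k<M$ and $\beta_1=\sqrt{s/(M-k)}$. Assume $\delta<(1+\beta_1^2)^{-1/2}$, and put $\Gamma_1=(\sqrt{1-\delta^2}-\delta\beta_1)^{-1}$. Every local minimizer of \eqref{Pk} satisfies
\[
\|x-\hat x\|_2\le\frac{2(1+\beta_1\Gamma_1)}{\sqrt{1-\delta}}\,\sigma+2\beta_1\Gamma_1\frac{\tau}{\sqrt s}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(a) By Lemma \ref{phi}(b),(c), we have $\Phi_k(\Omega\hat x)\le\Phi_k(\Omega x)\le\|\Omega_{S_0}x\|_p^p+k^{1-p}\tau^p$. Apply Lemma \ref{cone} with $D=k^{1-p}\tau^p$.

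(b) We reduce to an $\ell_1$ cone inequality with an exceptional set, as in recovery with partial support information \cite{VL}. Let $h=\hat x-x$, $u=\Omega\hat x$, $\theta=\theta_k(u)$ and $S=S_0\cup B_k(u)$. We claim that
\begin{equation}\label{loc}
\|u_{S^c}\|_1\le\|\Omega_{S_0}h\|_1+\tau .
\end{equation}
If $\theta=0$, the left side vanishes. Otherwise put $\omega_i=(\theta/\max\{|u_i|,\theta\})^{1-p}$. These weights lie in $(0,1]$ and equal $1$ outside $B_k(u)$. The point $\hat x-th$ is feasible for $0\le t\le1$. For small $t>0$, local minimality, \eqref{major} and the convexity of $|\cdot|$ give
\[
0\le\Phi_k(\Omega(\hat x-th))-\Phi_k(u)\le tp\,\theta^{p-1}\sum_i\omega_i\big(|(\Omega x)_i|-|u_i|\big).
\]
Thus $\sum_{i\notin S_0}\omega_i|u_i|\le\|\Omega_{S_0}h\|_1+\tau$, which implies \eqref{loc}.

It follows that $\|\Omega_{S^c}h\|_1\le\sqrt s\,\|\Omega_Sh\|_2+2\tau$. Since $|S|\le s+k$, Lemma \ref{rip} applies with $L=M-k$. By \eqref{level},
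\[
Y\le\frac{\|\Omega_{S^c}h\|_1}{\sqrt L}\le\beta_1\Big(\nu+\lambda Y+\frac{2\tau}{\sqrt s}\Big).
\]
Hence $Y/\sqrt{1-\delta^2}\le\beta_1\Gamma_1(\nu+2\tau/\sqrt s)$. The second inequality of Lemma \ref{rip} and $\nu\le2\sigma/\sqrt{1-\delta}$ give the result.
\end{proof}

\section{Optimality of the error estimates}\label{lower}

We return to the model \eqref{P}. The first result shows that for an orthonormal basis $\Phi_m$ is the right measure of the tail of every signal.

\begin{theorem}\label{each}
Let $\Omega=I$, $0<\delta<1$, $N\ge1$ and $b=\lceil1701N/\delta^2\rceil<d$. Assume $m\ge C\delta^{-2}N\log(ed/N)$, where $C$ is a sufficiently large absolute constant. Let $x\in\RR^d$ be arbitrary, and let $T$ index $b$ largest entries of $x$ in modulus. Then there is $A\in\RR^{m\times d}$ with $\delta_N\le\delta$ such that, for $y=Ax$ and $\sigma=0$, every minimizer of \eqref{P} satisfies
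\[
\|x-\hat x\|_2\ge\tfrac12\,40^{-1/p}\,b^{1/2-1/p}\,\Phi_m(x_{T^c})^{1/p}.
\]
\end{theorem}

For $N=2s$ and fixed $\delta<1/\sqrt2$, this matches \eqref{main1} with $M=s$, up to constant factors in the error and in the number of entries removed.

\begin{proof}
Write vectors as $\xi=(\xi',\xi'')\in\RR^T\times\RR^{T^c}$, and let $x=(x',u)$. We may assume $u\ne0$. Put $k=\lfloor m/3\rfloor$, so that $k\ge\max\{10b,m/4\}$. Let $\theta=\theta_k(u)$, $B=B_k(u)$ and
\[
a=\max\Big\{\|u\|_\infty,\ \Big(\frac{\Phi_k(u)}{10b}\Big)^{1/p}\Big\},\qquad f=a\sgn(x')\in\RR^T.
\]
Lemma \ref{phi}(d) gives $\theta\le a$. Together with \eqref{level}, it also gives
\[
\|u\|_2^2\le\|u_B\|_2^2+(k-|B|)\theta^2\le a^{2-p}\Phi_k(u)\le10\|f\|_2^2 .
\]

\emph{The matrix.} Partition $\supp u$ as follows. Each index in $B$ forms its own group. The other indices are collected greedily into groups on which $u$ has $\ell_1$ mass in $[\theta,2\theta)$, with possibly one lighter group left over. By \eqref{level} there are at most $k$ groups. Let $H$ map $\xi''$ to the sums of $\sgn(u_i)\xi_i''$ over the groups. Then
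\begin{equation}\label{group}
\|H\xi''\|_p^p\le\|\xi''\|_p^p,\qquad
\|Hu\|_p^p\ge\|u_B\|_p^p+2^{p-1}(k-|B|)\theta^p\ge\tfrac12\Phi_k(u).
\end{equation}
By Remark \ref{gauss} and Markov's inequality, there is a matrix $G$ with $k$ rows whose isometry constant of order $N$ is at most $\delta/9$ and which satisfies $\|Gu\|_2^2\le2\|u\|_2^2$. For $\eta>0$, define
\[
c(\xi)=\frac{\langle\xi',f\rangle}{\|f\|_2^2},\qquad
A\xi=\big(\xi'-c(\xi)f,\ G(\xi''-c(\xi)u),\ \eta H(\xi''-c(\xi)u)\big),
\]
and append zero rows until there are $m$ rows.

Let $\xi$ be an $N$-sparse unit vector. Then $|c(\xi)|\le\sqrt{N/b}/\|f\|_2$, and so
\[
\|c(\xi)(f,Gu)\|_2\le\sqrt{21N/b}\le\delta/9.
\]
Also $\|(\xi',G\xi'')\|_2$ is within $\delta/9$ of $1$. Choose $\eta$ so small that the third block of $A$ has operator norm at most $\delta/9$. Then $\|A\xi\|_2$ is within $\delta/3$ of $1$, which gives $\delta_N\le\delta$.

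\emph{The minimizer.} Since $A(f,u)=0$, the point $x^*=(x'-f,0)$ is feasible. Let $\hat x$ be a minimizer and put $c=c(x-\hat x)$. From $A(x-\hat x)=0$ we get $\hat x'=x'-cf$ and $H\hat x''=(1-c)Hu$. Suppose that $|c|<1/2$.

If $a=\|u\|_\infty$, then $|x_i|\ge a$ on $T$. Thus $|\hat x_i|>|x_i^*|$ on $T$, which contradicts minimality. Otherwise $\Phi_k(u)=10\|f\|_p^p$, and \eqref{group} gives
\[
\|\hat x\|_p^p\ge\|x'\|_p^p-\|f\|_p^p+\tfrac14\Phi_k(u)>\|x'\|_p^p+\|f\|_p^p\ge\|x^*\|_p^p .
\]
This is again a contradiction. Hence $\|x-\hat x\|_2\ge\|f\|_2/2=a\sqrt b/2$. The result follows because $\Phi_k\ge\Phi_m/4$ by Lemma \ref{phi}(a).
\end{proof}

The dependence on the excess $R=n-d$ cannot be removed by any choice of measurements, random or deterministic.

\begin{theorem}\label{frame}
Let $d$ be a power of two with $l:=\lceil4^{2/p}m\rceil<d$, and let $R$ be a positive multiple of $d$. There is a tight frame $\Omega\in\RR^{(d+R)\times d}$, whose rows are multiples of $2d$ fixed vectors, with the following property. For every $A\in\RR^{m\times d}$, $s\ge1$ and $\bar\tau>0$, there is a signal $x$ with $\tau\le\bar\tau$ such that
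\[
\|x-\hat x\|_2\ge2^{-1/p}\Big(\frac Rl\Big)^{1/p-1}\frac{\bar\tau}{\sqrt l}
\]
for every $\sigma\ge0$, every $\|v\|_2\le\sigma$ and every minimizer $\hat x$ of \eqref{P}.
\end{theorem}

\begin{proof}
Stack $R/d$ copies of a $d\times d$ Hadamard matrix and divide by $\sqrt R$. The resulting matrix $W$ has orthonormal columns and entries $\pm R^{-1/2}$. Put
\[
\gamma=(l/R)^{1/p-1/2}<1,\qquad\Omega=\begin{pmatrix}\sqrt{1-\gamma^2}\,I\\ \gamma W\end{pmatrix}.
\]
Then $\Omega^T\Omega=I$ and $\gamma^pR^{1-p/2}=l^{1-p/2}$.

Given $A$, let $P$ be the orthogonal projection of $\RR^l$ onto the row space of the submatrix formed by the first $l$ columns of $A$. Its trace is at most $m$, so $\|Pe_j\|_2^2\le m/l\le4^{-2/p}$ for some $j\le l$. Take $x=te_j$ with $t=\bar\tau/(\gamma\sqrt R)$. Then $\tau\le\|\gamma Wx\|_1=\bar\tau$.

The $l$-sparse vector $x^*=tPe_j$, extended by zeros, satisfies $Ax^*=Ax$ and is therefore feasible. By H\"older's inequality on each block,
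\[
\|\Omega\hat x\|_p^p\le\|\Omega x^*\|_p^p\le2l^{1-p/2}\|x^*\|_2^p\le\tfrac12l^{1-p/2}t^p .
\]
On the other hand,
\[
\|\Omega\hat x\|_p^p\ge\gamma^p\big(\|Wx\|_p^p-\|W(x-\hat x)\|_p^p\big)\ge l^{1-p/2}\big(t^p-\|x-\hat x\|_2^p\big).
\]
Hence $\|x-\hat x\|_2\ge2^{-1/p}t$, which is the stated bound.
\end{proof}

\begin{remark}\label{sample}
Let $\alpha=(2-2p)/(2-p)$, let $d\ge s$ be a power of two, and let $n=2d$. Suppose that every such tight frame admits an $m\times d$ matrix for which \eqref{P} satisfies \eqref{l1est}. Theorem \ref{frame} with $\sigma=0$ shows that either $l\ge d$ or $2^{-1/p}d^{1/p-1}l^{1/2-1/p}\le c_1/\sqrt s$. In both cases
\[
m\ge c(p,c_1)\,s^{1-\alpha}d^{\alpha}.
\]
Conversely, take $M=\lceil s^{1-\alpha}n^\alpha\rceil$. Then $M^{1/2-1/p}\|w\|_p\le\tau/\sqrt s$, so $O(M\log(en/M))$ Gaussian measurements suffice by \eqref{main1} and Remark \ref{gauss}. For $p=1/2$, the model \eqref{P} therefore needs $s^{1/3}d^{2/3}$ measurements for \eqref{l1est} on the worst frames, up to a logarithm. The model \eqref{Pk} needs only $O(s\log(en/s))$.
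\end{remark}

We can now identify the worst-case error. Fix integers $1\le s\le M$, $m\geq1$ and $R\ge0$, and numbers $0\le\varepsilon\le\sigma$, $\bar\tau>0$ and $0<\delta<1/\sqrt2$. Let $\mathcal E$ be the supremum of $\|x-\hat x\|_2$ over
\begin{itemize}
\item all $d$ and all tight frames with $n-d\le R$;
\item all matrices $A$ with at most $m$ rows and $\delta_{s+M}\le\delta$;
\item all $x$ with $\tau\le\bar\tau$, all $v$ with $\|v\|_2^2=\sigma^2-\varepsilon^2$, and all minimizers $\hat x$ of \eqref{P}.
\end{itemize}

\begin{theorem}\label{order}
There is a constant $C(p,\delta)$ such that, for $m\ge C(p,\delta)M$,
\[
\mathcal E\asymp\sigma+\Big(1+\frac{R+\min\{m,\bar\tau^2/\varepsilon^2\}}{M}\Big)^{1/p-1}\frac{\bar\tau}{\sqrt M}.
\]
The implied constants depend only on $p$ and $\delta$.
\end{theorem}

\begin{proof}
Since $\beta\le1$ and $\lambda<1$, the upper bound follows from \eqref{main2}. For the lower bound, put $N=s+M\le2M$, $b=\lceil N/\delta\rceil$ and $k_0=\min\{m,\bar\tau^2/\varepsilon^2\}$. We may assume $m\ge32b$. It suffices to prove three separate bounds.

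\emph{Step 1: $\mathcal E\ge\sigma$.} Take $\Omega=A=I_N$, $v=-\sqrt{\sigma^2-\varepsilon^2}\,e_1$ and $x=\sigma e_1-v$. Then $y=\sigma e_1$, so $\hat x=0$ and the error is at least $\sigma$.

\emph{Step 2: $\mathcal E\gtrsim(M+k_0)^{1/p-1}M^{1/2-1/p}\bar\tau$.} If $k_0<32b$, then $\bar\tau<\sqrt{32b}\,\varepsilon\le\sqrt{32b}\,\sigma$, and Step 1 gives the claim.

Otherwise put $k=\lfloor k_0/32\rfloor\ge b$, $d=b+k\le m$ and $\Omega=I$. As in \cite{DG}, we use a projection with a one-dimensional kernel. Define $a>0$ by $ba^p=\frac k4(\frac{\bar\tau}{2k})^p$, and set
\[
g=\Big(a\mathbf 1_b,\,-\frac{\bar\tau}k\mathbf 1_k\Big),\qquad A=I-\frac{gg^T}{\|g\|_2^2},\qquad x=\Big(0,\,\frac{\bar\tau}k\mathbf 1_k\Big).
\]
Each $g_i^2$ is at most $\|g\|_2^2/b$, so $\delta_N\le N/b\le\delta$. Take $v$ parallel to $g$. The feasible points are then $x+cg+e$, where $c\in\RR$, $e\perp g$ and $\|e\|_2\le\varepsilon$.

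Since $\varepsilon^2\le\bar\tau^2/(32k)$, at most $k/2$ entries of $e$ exceed $\bar\tau/(4k)$ in modulus. If $|c|\le1/4$, the point $x+cg+e$ therefore has at least $k/2$ entries of size at least $\bar\tau/(2k)$. Its objective is then at least $2ba^p$, whereas the feasible point $x+g$ has objective $ba^p$. So every minimizer has $|c|>1/4$, and
\[
\|x-\hat x\|_2\ge\tfrac14a\sqrt b=\tfrac18\,4^{-1/p}\,k^{1/p-1}b^{1/2-1/p}\,\bar\tau .
\]
As $k\gtrsim M+k_0$ and $b\asymp M$, the claim follows.

\emph{Step 3: $\mathcal E\gtrsim R^{1/p-1}M^{1/2-1/p}\bar\tau$.} Let $m_0=\lceil C'M\rceil$ and $l=\lceil4^{2/p}m_0\rceil$, and let $d$ be the power of two in $(l,2l]$. For fixed $p$, the quantity $\log(2ed/N)$ grows only logarithmically in $C'$. Hence we can choose $C'=C'(p,\delta)$ so that Remark \ref{gauss} applies with $m_0$ rows and $n'=2d$. We may assume $m\ge m_0$.

If $R<d$, then $R\lesssim M$ and Step 2 suffices. Otherwise take the frame of Theorem \ref{frame} for $m_0$ measurements and excess $d\lfloor R/d\rfloor\ge R/2$. By Remark \ref{gauss}, some $m_0\times d$ matrix has $\delta_N\le\delta$ for this frame. Since $l\asymp M$, Theorem \ref{frame} applied to that matrix gives the claim.
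\end{proof}

\section{Numerical comparisons}\label{num}

All values in this section come from closed formulas. We use the parameters of \cite{LZ}, namely $s=100$ and $M=6s$. For $p=0.5$, $\delta_{7s}\le0.5$ and $\delta_{6s}\le0.4$, that paper reports \eqref{l1est} with $c_0=3.8273$ and $c_1=0.8840$.

To see that this fails, take $\Omega=I$, $\sigma=0$ and
\[
g=\big(81\cdot\mathbf 1_{1500},\ -\mathbf 1_{15000},\ \tfrac1{400}\mathbf 1_{15000}\big),\qquad
A=I-\frac{gg^T}{\|g\|_2^2},\qquad x=(0,\mathbf 1_{15000},0).
\]
Then $\delta_N\le N/1500$, so $\delta_{6s}\le0.4$ and $\delta_{7s}<0.5$. The feasible set is the line $\{x+cg\}$, and $x$ is its unique sparsest point. On this line the objective equals $14250|c|^{1/2}+15000|1-c|^{1/2}$, which is minimized only at $c=1$. The error is therefore $\|g\|_2>3100$, while the reported bound is at most $0.8840\cdot15000/10=1326$.

Table \ref{tab} compares the admissible values of $\delta_{7s}$.

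\begin{table}[htbp]
\centering
\caption{Admissible $\delta_{7s}$. The last row is rounded down.}\label{tab}
\begin{tabular}{c|ccccc}
\hline
$p$ & 0.1 & 0.3 & 0.5 & 0.7 & 0.9\\
\hline
reported in \cite{LZ} & 0.98 & 0.98 & 0.97 & 0.92 & 0.77\\
condition \eqref{cond} & 0.9999 & 0.9999 & 0.9976 & 0.9825 & 0.9483\\
\hline
\end{tabular}
\end{table}

For $p=0.5$ and $\delta_{7s}\le0.5$, Theorem \ref{main} gives
\[
\|x-\hat x\|_2\le3.52\,\sigma+14.37\,\frac{\Phi_K(w)^2}{(6s)^{3/2}} .
\]
Suppose that $\Omega=I$, that $6s\le m<d-s$, and that the tail has constant modulus on its $d-s$ coordinates. Then $\Phi_K(w)^2=m\tau$, whereas the standard estimate \eqref{lpest} involves $\|w\|_{1/2}=(d-s)\tau$.

For the capped model with $k=s$, $\delta_{7s}\le0.5$ and any $0<p<1$, Theorem \ref{capped}(b) shows that every local minimizer satisfies
\[
\|x-\hat x\|_2\le4.80\,\sigma+1.40\,\frac{\tau}{\sqrt s}.
\]

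\section{Conclusion}

The error of $\ell_p$ cosparse optimization is controlled by the capped functional $\Phi_K$ of the tail, where $K=\max\{M,n-d+m\}$. This strengthens the standard $\ell_p$-tail estimate wherever that estimate holds. In terms of the $\ell_1$ tail, Theorem \ref{order} gives the exact order of the worst-case error. The dimension-free estimate stated in \cite{LZ} fails for the $\ell_p$ model, but an estimate of that form holds for the capped model under a weaker isometry condition. We do not claim that the numerical constants or the threshold \eqref{cond} are optimal, and a logarithmic gap remains in the measurement count of Remark \ref{sample}.

\begin{thebibliography}{99}

\bibitem{AFS} A. Argyriou, R. Foygel, N. Srebro. Sparse prediction with the $k$-support norm. Adv. Neural Inf. Process. Syst., 25 (2012).

\bibitem{Ban} N. Bansal. On a generalization of iterated and randomized rounding. Proc. 51st ACM Symposium on Theory of Computing (2019).

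\bibitem{BDDW} R. Baraniuk, M. Davenport, R. DeVore, M. Wakin. A simple proof of the restricted isometry property for random matrices. Constr. Approx., 28 (2008) 253--263.

\bibitem{BF} J. Beck, T. Fiala. ``Integer-making'' theorems. Discrete Appl. Math., 3 (1981) 1--8.

\bibitem{CZ} T. T. Cai, A. Zhang. Sparse representation of a polytope and recovery of sparse signals and low-rank matrices. IEEE Trans. Inform. Theory, 60 (2014) 122--132.

\bibitem{CENR} E. J. Cand\`es, Y. C. Eldar, D. Needell, P. Randall. Compressed sensing with coherent and redundant dictionaries. Appl. Comput. Harmon. Anal., 31 (2011) 59--73.

\bibitem{CT} E. J. Cand\`es, T. Tao. Decoding by linear programming. IEEE Trans. Inform. Theory, 51 (2005) 4203--4215.

\bibitem{DG} M. E. Davies, R. Gribonval. Restricted isometry constants where $\ell^p$ sparse recovery can fail for $0<p\le1$. IEEE Trans. Inform. Theory, 55 (2009) 2203--2214.

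\bibitem{Don} D. L. Donoho. Compressed sensing. IEEE Trans. Inform. Theory, 52 (2006) 1289--1306.

\bibitem{FL} S. Foucart, M.-J. Lai. Sparsest solutions of underdetermined linear systems via $\ell_q$-minimization for $0<q\le1$. Appl. Comput. Harmon. Anal., 26 (2009) 395--407.

\bibitem{FR} S. Foucart, H. Rauhut. A Mathematical Introduction to Compressive Sensing. Birkh\"auser, 2013.

\bibitem{GK} Y. Gordon, N. J. Kalton. Local structure theory for quasi-normed spaces. Bull. Sci. Math., 118 (1994) 441--453.

\bibitem{LL} S. Li, J. Lin. Compressed sensing with coherent tight frames via $\ell_q$-minimization for $0<q\le1$. Inverse Probl. Imaging, 8 (2014) 761--777.

\bibitem{LZ} Z. Liu, T. Zhang. Error estimation for the non-convex cosparse optimization problem. arXiv:2311.13794 (2023).

\bibitem{Nam} S. Nam, M. E. Davies, M. Elad, R. Gribonval. The cosparse analysis model and algorithms. Appl. Comput. Harmon. Anal., 34 (2013) 30--56.

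\bibitem{Peck} N. T. Peck. Banach--Mazur distances and projections on $p$-convex spaces. Math. Z., 177 (1981) 131--142.

\bibitem{Pis} G. Pisier. Remarques sur un r\'esultat non publi\'e de B. Maurey. S\'eminaire d'Analyse Fonctionnelle, \'Ecole Polytechnique (1980--1981).

\bibitem{SY} R. Saab, \"O. Y\i lmaz. Sparse recovery by non-convex optimization -- instance optimality. Appl. Comput. Harmon. Anal., 29 (2010) 30--48.

\bibitem{SX} C.-B. Song, S.-T. Xia. Sparse signal recovery by $\ell_q$ minimization under restricted isometry property. arXiv:1310.2410 (2013).

\bibitem{VL} N. Vaswani, W. Lu. Modified-CS: modifying compressive sensing for problems with partially known support. IEEE Trans. Signal Process., 58 (2010) 4595--4607.

\bibitem{ZL} R. Zhang, S. Li. Optimal RIP bounds for sparse signals recovery via $\ell_p$ minimization. Appl. Comput. Harmon. Anal., 47 (2019) 566--584.

\bibitem{ZQ} S. Zhang, H. Qian, X. Gong, J. Zhou. Stable cosparse recovery via $\ell_p$-analysis optimization. arXiv:1409.4575 (2014).

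\end{thebibliography}

\end{document}
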